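# Finite Length of Self-Adaptive Inertial Tseng Iterates for Convex Minimization and Angle-Bounded Inclusions in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokaba, Abass, Oyewole and Malebana proposed a self-adaptive double inertial Tseng method for minimizing a sum $g+h$ of convex functions with $\nabla g$ uniformly continuous. We prove that in $\mathbb R^n$, under their assumptions, its iterates have finite length, although the step-sizes may tend to zero and the objective values may increase. No Kurdyka–Łojasiewicz inequality is assumed. The proof uses no objective function: it covers solvable inclusions $0\in Ax+Bx$ with $A$ maximal monotone, $B$ uniformly continuous and $A+B$ angle-bounded. For solvable angle-bounded inclusions in $\mathbb R^n$, we also bound the length of inertial hybrid proximal extragradient sequences independently of the step-sizes, under an explicit condition on inertia, relaxation and relative error. The main tool is a geometric length criterion which contains the theorem on self-contracted sequences. Examples show that finite length can fail in $\ell^2$, and for general monotone operators in the plane.

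2020 *Mathematics Subject Classification.* 65K10, 47H05, 90C25, 28A75.

*Key words and phrases.* convex minimization; inertial method; self-adaptive step-size; finite length; angle-bounded operator.

## 1. Introduction

Many models in statistics and signal recovery lead to the convex minimization problem (CMP)

$$\min_{x\in\mathbb R^n} g(x)+h(x),\tag{1.1}$$

where $g$ is convex and differentiable and $h$ is proper, convex and lower semicontinuous. A standard algorithm for it is the proximal gradient method (PGM)

$$w_{k+1}=\operatorname{prox}_{\tau_kh}(w_k-\tau_k\nabla g(w_k)).\tag{1.2}$$

Tseng [19] added a second forward step to (1.2), and Alvarez and Attouch [1] introduced inertia into the proximal point method. In 2025, Mokaba *et al.* [15] combined Tseng's step with two inertial terms and a self-adaptive step-size, assuming only that $\nabla g$ is uniformly continuous. Their analysis rests on the estimate $\sum_k\|w_{k+1}-w_k\|^2<\infty$, whose derivation uses the monotonicity of $\nabla g+\partial h$ but not the fact that it is a subdifferential. We ask whether this extra structure removes the square:

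$$\text{Is }\ \sum_k\|w_{k+1}-w_k\|<\infty\ ?\tag{1.3}$$

There are two established routes to such a statement. The first uses sufficient decrease and the Kurdyka–Łojasiewicz inequality [2], which can fail for smooth convex functions on the plane [5]. The second uses the fact that bounded self-contracted curves in $\mathbb R^n$ have finite length [9, 14, 18]. Böhm and Daniilidis [4] proved that the PGM is self-contracted when $\nabla g$ is $L$-Lipschitz and the steps are at most $1/L$ or are found by backtracking; see also [13]. Small perturbations of self-contractedness are treated in [10, 12]. On the other hand, Ryu [16] showed that the critical Nesterov flow can have infinite length in the plane.

Neither route applies to the method of [15]. Its iterates need not be self-contracted, its objective values need not decrease, and its step-sizes can tend to zero (Example 4.1).

In this paper, we answer (1.3) affirmatively and prove more.

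1. A sequence of bounded turning in $\mathbb R^n$ has length comparable to its chord if, on every stretch of it, no step points away from a suitable nearby point (Lemma 3.1).
2. For angle-bounded operators on $\mathbb R^n$ having a zero, inertial hybrid proximal extragradient sequences satisfy a length bound that is independent of the step-sizes, under an explicit parameter condition (Theorem 3.1).
3. Under Assumption 3.1, which includes the finite-dimensional setting of [15], the self-adaptive method has finite length and converges to a solution (Theorem 3.2).

Thus the length bounds known for convex gradient flows and proximal sequences extend to inertia, to relative errors, and to a class of operators with no potential. Our constants grow rapidly with $n$, and we do not claim that they are sharp.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $P_V$ for the orthogonal projection onto a subspace $V$.

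**Definition 2.1** (see [7]). Let $\kappa>0$. An operator $T:\mathbb R^n\to2^{\mathbb R^n}$ is *$\kappa$-angle-bounded* if

$$\langle G_1-G_2,\,y_2-y_3\rangle\le\kappa\langle G_1-G_3,\,y_1-y_3\rangle\quad\text{whenever }G_i\in Ty_i,\ i=1,2,3.\tag{2.1}$$

**Remark 2.1.** Taking $(y_2,G_2)=(y_1,G_1)$ shows that such an operator is monotone. For $\kappa=1$, (2.1) reads

$$\langle G_1,y_1-y_2\rangle+\langle G_2,y_2-y_3\rangle+\langle G_3,y_3-y_1\rangle\ge0.$$

Hence every convex subdifferential is $1$-angle-bounded. Strongly monotone Lipschitz maps are also angle-bounded. The class is closed under sums and under $T\mapsto R^{\top}TR$ for any matrix $R$.

**Definition 2.2.** A finite or infinite sequence $\{x_k\}$

(i) is *self-contracted* if $\|x_{k+1}-x_j\|\le\|x_k-x_j\|$ whenever $k<j$;

(ii) has *$K$-bounded turning* if $\operatorname{diam}\{x_i,\dots,x_j\}\le K\|x_i-x_j\|$ whenever $i<j$.

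The following lemma is the minimax theorem for symmetric matrix games.

**Lemma 2.1.** *For every real skew-symmetric matrix $Z$ there is a probability vector $\pi$ with $Z\pi\ge0$ componentwise.*

The next one follows by dividing a segment into short pieces.

**Lemma 2.2.** *If $B:\mathbb R^n\to\mathbb R^n$ is uniformly continuous, there is $M_B\ge0$ such that $\|Bx-By\|\le M_B\|x-y\|+1$ for all $x,y$.*

## 3. Main Results

**Assumption 3.1.**

(A1) $A$ is maximal monotone on $\mathbb R^n$, and $B:\mathbb R^n\to\mathbb R^n$ is uniformly continuous.

(A2) $T=A+B$ is $\kappa$-angle-bounded, and $\Gamma=T^{-1}(0)$ is nonempty.

(A3) $\beta,\theta_k\in[0,1]$, $\delta_k\in(0,1]$, $\theta_k\to\theta$, $\delta_k\to\delta>0$, and $a:=(1-\delta)\beta+\delta\theta<1$. We put

$$b=\frac a{1-a},\qquad S=\frac{\delta}{1-a},\qquad \Lambda=S\,(1+2|b-\theta|).$$

(A4) $\mu\in(0,1)$, $\Lambda<2/(1+\mu)$, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$.

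**Algorithm 3.1.** *Choose $\tau_1>0$ and $w_0,w_1\in\mathbb R^n$. For $k\ge1$, proceed as follows.*

*Step 1. Compute*

$$z_k=w_k+\beta(w_k-w_{k-1}),\qquad u_k=w_k+\theta_k(w_k-w_{k-1}).\tag{3.1}$$

*Step 2. Compute*

$$y_k=(I+\tau_kA)^{-1}(u_k-\tau_kBu_k),\qquad v_k=y_k+\tau_k(Bu_k-By_k).\tag{3.2}$$

*Step 3. Compute*

$$w_{k+1}=(1-\delta_k)z_k+\delta_kv_k,\tag{3.3}$$

$$\tau_{k+1}=\min\Big\{\frac{\mu\|u_k-y_k\|}{\|Bu_k-By_k\|},\ \tau_k+\lambda_k\Big\},\tag{3.4}$$

*where the quotient is $+\infty$ if $Bu_k=By_k$.*

For $A=\partial h$ and $B=\nabla g$, this is the method of [15] without its stopping test. Rule (3.4) is the one used in the proofs of that paper (formula (3.11) there); its displayed version (3.2) is misprinted.

**Remark 3.1.** The parameters of [15] satisfy (A3) and (A4). There $\theta_k$ and $\delta_k$ are nondecreasing, $\delta_k<1/(1+\varepsilon)$ and $\varepsilon(1-\beta)^2>2$. Hence $1-a\ge(1-\delta)(1-\beta)>0$ and $S<(1-\beta)/2$. If $b\le\theta$, then $b\ge\theta S$ gives $\Lambda\le S(3-2S)\le1$. If $b>\theta$, then

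$$\Lambda=\frac{2S}{1-a}-S(1+2\theta)<\frac{1-\beta}{1-a}-S(1+2\theta)=1-S(1+\theta+\beta)<1.$$

We begin with the geometric criterion. It contains the length theorem for self-contracted sequences [9], for which one takes $K=2$ and $p=x_j$. Induction on dimension, with motion separated into horizontal and vertical parts, was used for self-contracted curves by Stepanov and Teplitskaya [18].

**Lemma 3.1.** *Let $K\ge1$, and let $x_0,\dots,x_N\in\mathbb R^n$ have $K$-bounded turning. Suppose that for all $i<j$ there is $p\in\mathbb R^n$ with*

$$\|p-x_i\|\le K\|x_i-x_j\|,\qquad\langle x_{k+1}-x_k,\,p-x_k\rangle\ge0\quad(i\le k<j).\tag{3.5}$$

*Then $\sum_{k<N}\|x_{k+1}-x_k\|\le C\|x_0-x_N\|$, where $C$ depends only on $n$ and $K$.*

*Proof.* A *window* is an interval $I=[i,j]$ of indices. Its *steps* are the vectors $\xi_k=x_{k+1}-x_k$ with $i\le k<j$. For a subspace $V$, put

$$D(I)=\|x_i-x_j\|,\qquad L(I)=\sum_{k=i}^{j-1}\|\xi_k\|,\qquad L_V(I)=\sum_{k=i}^{j-1}\|P_V\xi_k\|.$$

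We prove by downward induction on $d$ that there is $C_d=C_d(n,K)\ge1$ such that

$$L(I)\le C_d\big(D(I)+L_V(I)\big)\tag{3.6}$$

for all sequences as in the lemma, all windows $I$ and all $V$ of dimension $d$. The case $d=n$ is trivial, and $d=0$ is the assertion.

Assume (3.6) for $d+1$, and fix $V$ of dimension $d$. The hypotheses pass to windows, so it suffices to treat $[0,N]$. Put $\eta=1/(4K)$ and $M=8K^2$.

*Step 1: windows that avoid a slab.* We claim that there is $M_1=M_1(n,K,d)$ with the following property. Let $s>0$ and $p\in\mathbb R^n$. Suppose that all points of a window $I$ satisfy

$$\|x_k-p\|\le Ms,\qquad\operatorname{dist}(x_k,p+V)>\eta s,$$

and that all its steps satisfy $\langle\xi_k,p-x_k\rangle\ge0$. Then

$$L(I)\le M_1\big(s+L_V(I)\big).\tag{3.7}$$

Put $\epsilon=\eta/(4C_{d+1})$ and $i_0=\min I$. Let $i_{t+1}$ be the first index of $I$ after $i_t$ with $\|x_{i_{t+1}}-x_{i_t}\|>\epsilon s$, as long as one exists. By bounded turning, the points $x_{i_t}$ are $\epsilon s/K$-separated. Comparing volumes, there are at most $(1+2KM/\epsilon)^n$ of them. They divide $I$ into blocks $[i_t,i_{t+1}-1]$, the last block ending at $\max I$. Consecutive blocks are joined by one step of length at most $2Ms$.

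Let $J$ be the block starting at $i_t$, and put $q=p-x_{i_t}$. Each step of $J$ satisfies

$$\langle\xi_k,q\rangle\ge\langle\xi_k,x_k-x_{i_t}\rangle\ge-\epsilon s\|\xi_k\|.$$

Since $D(J)\le\epsilon s$ and $|c|=c+2(-c)_+$, summation over these steps gives

$$\sum|\langle\xi_k,q\rangle|\le\epsilon Ms^2+2\epsilon sL(J).$$

We have $\|q-P_Vq\|>\eta s$ and $\|q\|\le Ms$. Thus $V'=V+\mathbb Rq$ has dimension $d+1$, and every vector $\xi$ satisfies

$$\|P_{V'}\xi\|\le\Big(1+\frac M\eta\Big)\|P_V\xi\|+\frac{|\langle\xi,q\rangle|}{\eta s}.$$

The induction hypothesis for $V'$ now gives

$$L(J)\le C_{d+1}\Big(1+\frac M\eta\Big)\big(\epsilon s+L_V(J)\big)+\frac12L(J).$$

Absorbing the last term and summing over the blocks and joining steps proves (3.7).

*Step 2: a window around each nonzero step.* Put $M_2=2M_1+4K$, and call a window $I$ *good* if $L(I)\le M_2(D(I)+L_V(I))$. A window with one step is good. Given a nonzero step, let $I=[i,j]$ be a good window containing it that is maximal under inclusion. By bounded turning, $s:=D(I)>0$.

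Let $W$ be the largest window containing $I$ whose points all lie within distance $2Ks$ of $x_i$. Let $p$ be given by (3.5) for $W$. All points of $W$ lie within $4K^2s+4Ks\le Ms$ of $p$.

Call an index $k$ a *stop* if $k\in\{0,N\}$, or $k\notin W$, or $\operatorname{dist}(x_k,p+V)\le\eta s$. Let $i'$ be the largest stop with $i'\le i$, let $j'$ be the smallest stop with $j'\ge j$, and put $I'=[i',j']$. Step 1 applies to $[i'+1,i]$ and $[j,j'-1]$ when they are nonempty. The first and last steps of $I'$ have length at most $KD(I')$. Therefore

$$L(I')\le(M_2+2M_1)s+2KD(I')+M_2L_V(I').\tag{3.8}$$

Suppose that $i'$ or $j'$ lies outside $W$. That index is adjacent to $W$, so its point is farther than $2Ks$ from $x_i$. Bounded turning gives $D(I')>2s$, and (3.8) shows that $I'$ is good. This contradicts the maximality of $I$. Hence $I'\subset W$.

Since $s\le KD(I')$, inequality (3.8) gives

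$$L(I')\le M_3\big(D(I')+L_V(I')\big),\qquad M_3=K(M_2+2M_1+2).\tag{3.9}$$

If $I'$ contains neither $0$ nor $N$, both of its end points lie within $\eta s$ of $p+V$. In that case

$$D(I')\le L_V(I')+2\eta s\le L_V(I')+\tfrac12D(I'),$$

and so

$$L(I')\le3M_3L_V(I').\tag{3.10}$$

*Step 3: covering.* Choose a minimal family of the windows $I'$ covering all nonzero steps. By minimality, each step belongs to at most two of them, at most one contains $0$, and at most one contains $N$. Apply (3.9) to the latter two windows and (3.10) to the others. This gives

$$L([0,N])\le2KM_3D([0,N])+6M_3L_V([0,N]),$$

which completes the induction. □

The first assertion of the next lemma is a finite form of the Debrunner–Flor theorem [11]. The second replaces the choice of an iterate with least objective value.

**Lemma 3.2.** *Let $T$ be monotone, and let $G_k\in Ty_k$ for $k$ in a nonempty finite set $J$. There is $p\in\operatorname{conv}\{y_k:k\in J\}$ such that*

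$$\gamma_k:=\langle G_k,y_k-p\rangle\ge0\quad(k\in J).$$

*If $T$ is $\kappa$-angle-bounded, one can choose $p$ together with an index $l\in J$ so that also*

$$\langle G_k,y_k-y_l\rangle\ge-2\kappa\gamma_k\quad(k\in J).$$

*Proof.* Put $c_{km}=\langle G_k,y_k-y_m\rangle$, so that $c_{km}+c_{mk}\ge0$. Apply Lemma 2.1 to the matrix $(c_{km}-c_{mk})$, and set $p=\sum_m\pi_my_m$. Then $\gamma_k=\sum_m\pi_mc_{km}\ge\sum_m\pi_mc_{mk}$, whence

$$0\le\sum_m\pi_m(c_{km}+c_{mk})\le2\gamma_k.$$

For the second assertion, let $l$ minimize $\gamma_l$. By (2.1), $\langle G_k-G_l,y_l-y_m\rangle\le\kappa(c_{km}+c_{mk})$. Averaging with the weights $\pi_m$ gives $\gamma_k-c_{kl}-\gamma_l\le2\kappa\gamma_k$. Since $\gamma_l\le\gamma_k$, we obtain $c_{kl}\ge-2\kappa\gamma_k$. □

**Lemma 3.3.** *Let $T$ be $\kappa$-angle-bounded on $\mathbb R^n$, let $0\in Tx^*$, and let $\varsigma\in[0,1)$. Suppose that for $k\ge1$,*

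$$x_{k+1}=x_k-s_kG_k,\qquad G_k\in Ty_k,$$

$$\|x_{k+1}-y_k\|^2+Q_{k+1}\le\varsigma^2\rho_k^2+\epsilon_k^2,\qquad\rho_k:=\big(\|x_k-y_k\|^2+Q_k\big)^{1/2},\tag{3.11}$$

*where $s_k,Q_k,\epsilon_k\ge0$. Then*

$$\sum_k\rho_k\le C\Big(\|x_1-x^*\|+\sqrt{Q_1}+\sum_k\epsilon_k\Big),$$

*where $C$ depends only on $n,\kappa,\varsigma$.*

*Proof.* The constant $C$ may change from line to line. Put $E_k=\sum_{m<k}\epsilon_m$ and

$$X_k=(x_k,\sqrt{Q_k},E_k)\in\mathbb R^{n+2},\qquad\Phi_k(p)=\|x_k-p\|^2+Q_k.$$

We show that Lemma 3.1 applies to $\{X_k\}$.

The number $\sqrt{\Phi_k(p)}$ is the distance from $(x_k,\sqrt{Q_k})$ to $(p,0)$. It is therefore convex in $p$, and

$$\big|\sqrt{\Phi_k(p)}-\sqrt{\Phi_m(p)}\big|\le\|X_k-X_m\|.\tag{3.12}$$

Taking $p=y_k$ and $m=k+1$, and using (3.11), we get

$$(1-\varsigma)\rho_k\le2\|X_{k+1}-X_k\|.\tag{3.13}$$

Moreover, $\Phi_k(p)-\Phi_{k+1}(p)$ is affine in $p$ with gradient $-2s_kG_k$. Hence (3.11) gives, for every $p$,

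$$\Phi_{k+1}(p)+(1-\varsigma^2)\rho_k^2+2s_k\langle G_k,y_k-p\rangle\le\Phi_k(p)+\epsilon_k^2.\tag{3.14}$$

Fix $i<j$, and put $r=\|X_i-X_j\|$ and $R=\operatorname{diam}\{X_i,\dots,X_j\}\ge r$. Note that $\sum_{k=i}^{j-1}\epsilon_k^2\le r^2$. Take $p,\gamma_k,l$ from Lemma 3.2 with $J=\{i,\dots,j-1\}$. By convexity, (3.12) and (3.13),

$$\sqrt{\Phi_k(p)}\le R+\max_{m\in J}\rho_m\le CR\qquad(i\le k\le j).\tag{3.15}$$

Summing (3.14) and using (3.12) and (3.15), we obtain

$$(1-\varsigma^2)\sum_{k\in J}\rho_k^2+2\sum_{k\in J}s_k\gamma_k\le\Phi_i(p)-\Phi_j(p)+r^2\le CrR.\tag{3.16}$$

At the point $y_l$, (3.14) gives $\Phi_{k+1}(y_l)\le\Phi_k(y_l)+4\kappa s_k\gamma_k+\epsilon_k^2$ for $k\in J$. By (3.16),

$$\Phi_m(y_l)\le\Phi_k(y_l)+CrR\qquad(i\le k\le m\le j).\tag{3.17}$$

Now $\Phi_l(y_l)=\rho_l^2\le CrR$ by (3.16), so (3.17) gives $\Phi_j(y_l)\le CrR$. Then (3.12) gives $\Phi_i(y_l)\le CrR$. A second use of (3.17) gives $\Phi_k(y_l)\le CrR$ for all $i\le k\le j$. Consequently $R\le C\sqrt{rR}+r$, and hence $R\le Cr$. Thus $\{X_k\}$ has bounded turning.

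Next put $P=(p,0,E_j)$. By (3.15), $\|P-X_i\|\le Cr$. For $k\in J$, (3.14) and $\gamma_k\ge0$ yield

$$\|X_{k+1}-P\|^2\le\|X_k-P\|^2+\epsilon_k^2\le\|X_k-P\|^2+\|X_{k+1}-X_k\|^2.$$

This says that $\langle X_{k+1}-X_k,P-X_k\rangle\ge0$, so (3.5) holds.

Lemma 3.1 and (3.13) now give $\sum_{k<N}\rho_k\le C\|X_1-X_N\|$. Finally, (3.14) at $x^*$ and monotonicity give $\Phi_N(x^*)\le\Phi_1(x^*)+E_N^2$. Therefore $\|X_1-X_N\|\le2\sqrt{\Phi_1(x^*)}+2E_N$, and we let $N\to\infty$. □

We now treat inertia with arbitrary step-sizes. For $\epsilon_k=0$, condition (3.18) below is the hybrid proximal extragradient condition of Solodov and Svaiter [17], without enlargements. The coefficients $b_k$ in the proof are of the kind used in [3].

**Theorem 3.1.** *Let $T$ be a $\kappa$-angle-bounded operator on $\mathbb R^n$ with $\Gamma=T^{-1}(0)\neq\emptyset$. Assume (A3), and let $\sigma\in[0,1)$ satisfy $\Lambda<2/(1+\sigma)$. Suppose that (3.1) and (3.3) hold, and that*

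$$u_k-v_k\in\tau_kTy_k,\qquad\|v_k-y_k\|\le\sigma\|u_k-y_k\|+\epsilon_k,\tag{3.18}$$

*with arbitrary $\tau_k>0$ and $\epsilon_k\ge0$. Then*

$$\sum_k\big(\|w_{k+1}-w_k\|+\|u_k-y_k\|+\|u_k-v_k\|\big)\le C\Big(\operatorname{dist}(w_1,\Gamma)+\|w_1-w_0\|+\sum_k\epsilon_k\Big),$$

*where $C$ depends only on $n,\kappa,\sigma,\beta,\{\theta_k\},\{\delta_k\}$.*

*Proof.* All constants and all bounds denoted by $o(1)$ depend only on the listed data. Put

$$\Delta_k=w_k-w_{k-1},\qquad r_k=u_k-v_k,\qquad d_k=\|u_k-y_k\|,$$

$$N_k=\big(\|\Delta_k\|^2+\|r_k\|^2+d_k^2\big)^{1/2}.$$

With $a_k=(1-\delta_k)\beta+\delta_k\theta_k$, we have $\Delta_{k+1}=a_k\Delta_k-\delta_kr_k$. Since $a_k\to a<1$, the numbers $b_k=\sum_{j\ge k}a_k\cdots a_j$ are finite, tend to $b$, and satisfy $b_k=a_k(1+b_{k+1})$. Thus $x_k:=w_k+b_k\Delta_k$ satisfies

$$x_{k+1}=x_k-S_kr_k,\qquad S_k=\delta_k(1+b_{k+1})\to S.$$

Put $D_k=\|x_k-y_k\|^2-\|x_{k+1}-y_k\|^2$. From $x_k-y_k=(b_k-\theta_k)\Delta_k+u_k-y_k$, we get

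$$D_k=S_k\Big[2(b_k-\theta_k)\langle r_k,\Delta_k\rangle+(1-S_k)\|r_k\|^2+d_k^2-\|v_k-y_k\|^2\Big].\tag{3.19}$$

For any vectors $\Delta,r$ and $\Delta'=a\Delta-\delta r$, expansion gives

$$\|\Delta\|^2-\|\Delta'\|^2+2\delta S\|r\|^2-2\delta|\langle r,\Delta\rangle|\ge\frac{1+a}{1-a}\big((1-a)\|\Delta\|-\delta\|r\|\big)^2\ge0,$$

and convexity gives $\|\Delta'\|^2\le a\|\Delta\|^2+\delta S\|r\|^2$. Writing $U_k=\|\Delta_k\|^2-\|\Delta_{k+1}\|^2$, we conclude that

$$2|\langle r_k,\Delta_k\rangle|\le U_k/\delta+2S\|r_k\|^2+o(1)N_k^2,\tag{3.20}$$

$$U_k\ge(1-a)\|\Delta_k\|^2-\delta S\|r_k\|^2-o(1)N_k^2.\tag{3.21}$$

By (3.19) and (3.20),

$$\frac{D_k}S+\frac{|b-\theta|}{\delta}U_k\ge d_k^2-\|v_k-y_k\|^2-(\Lambda-1)_+\|r_k\|^2-o(1)N_k^2.\tag{3.22}$$

We have $\|r_k\|\le(1+\sigma)d_k+\epsilon_k$, and the hypothesis on $\Lambda$ gives

$$1-\sigma^2-(\Lambda-1)_+(1+\sigma)^2>0.$$

By (3.18) and Young's inequality, the right side of (3.22) is therefore at least $c_1(d_k^2+\|r_k\|^2)-C\epsilon_k^2-o(1)N_k^2$ for some $c_1>0$. Adding $c_1/(2\delta S)$ times (3.21), we find $c,q>0$ and $k_0$ such that

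$$D_k+qU_k\ge cN_k^2-C\epsilon_k^2\qquad(k\ge k_0).$$

Set $Q_k=q\|\Delta_k\|^2$, and define $\rho_k$ as in (3.11). Then $N_k\le C(\rho_k+\epsilon_k)$, and $\rho_k^2\le C'N_k^2$ for some $C'>c$. For $k\ge k_0$,

$$\|x_{k+1}-y_k\|^2+Q_{k+1}=\rho_k^2-D_k-qU_k\le(1-c/C')\rho_k^2+C\epsilon_k^2.$$

Lemma 3.3, started at $k_0$, gives for every $x^*\in\Gamma$

$$\sum_{k\ge k_0}N_k\le C\Big(\|w_{k_0}-x^*\|+\|\Delta_{k_0}\|+\sum_k\epsilon_k\Big).\tag{3.23}$$

It remains to treat $k<k_0$. Monotonicity gives $\langle r_k,y_k-x^*\rangle\ge0$, so

$$0\le\|v_k-x^*\|^2\le\|u_k-x^*\|^2-d_k^2+\|v_k-y_k\|^2.$$

Hence $(1-\sigma)d_k\le\|u_k-x^*\|+\epsilon_k$, and consequently

$$N_k+\|w_{k+1}-x^*\|+\|\Delta_{k+1}\|\le C\big(\|w_k-x^*\|+\|\Delta_k\|+\epsilon_k\big).$$

Apply this for $k=1,\dots,k_0-1$, combine with (3.23), and take the infimum over $x^*\in\Gamma$. □

**Remark 3.2.** For $\beta=\theta_k=0$ and $\delta_k=1$ we have $\Lambda=1$, so every $\sigma<1$ is allowed. For $\theta_k\equiv\beta$, the condition on $\Lambda$ becomes

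$$\delta<\frac{2(1-\beta)^2}{(1+\sigma)(1-\beta+2\beta^2)}.$$

This is the condition used in [6] for convergence. For $\delta=1$ and $\sigma=0$, it is the bound $\beta<1/3$ of [1].

We can now answer (1.3).

**Theorem 3.2.** *Under Assumption 3.1, the sequence $\{w_k\}$ generated by Algorithm 3.1 has finite length and converges to a point of $\Gamma$. More precisely,*

$$E:=\sum_k(\tau_k-\tau_{k+1})_+\|Bu_k-By_k\|<\infty$$

*and*

$$\sum_k\big(\|w_{k+1}-w_k\|+\|u_k-y_k\|\big)\le C\big(\operatorname{dist}(w_1,\Gamma)+\|w_1-w_0\|+E\big),\tag{3.24}$$

*where $C$ depends only on $n,\kappa,\mu,\beta,\{\theta_k\},\{\delta_k\}$. In particular, under (A3) and (A4), this holds with $\kappa=1$ for every solvable CMP (1.1) with $\nabla g$ uniformly continuous.*

*Proof.* Put $d_k=\|u_k-y_k\|$, $e_k=\|Bu_k-By_k\|$ and $\nu_k=(\tau_k-\tau_{k+1})_+$. By (3.2),

$$G_k:=(u_k-v_k)/\tau_k\in Ty_k.$$

By (3.4), the step-sizes are positive, $\sum_k\nu_k\le\tau_1+\sum_k\lambda_k<\infty$, and

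$$\|v_k-y_k\|=\tau_ke_k\le\mu d_k+\nu_ke_k.\tag{3.25}$$

Choose $\sigma\in(\mu,1)$ with $\Lambda<2/(1+\sigma)$. Lemma 2.2 gives $e_k\le M_Bd_k+1$. Since $\nu_k\to0$, we have $\|v_k-y_k\|\le\sigma d_k+\nu_k$ for all large $k$. Theorem 3.1, applied to this tail, yields

$$\sum_k\big(\|w_{k+1}-w_k\|+d_k+\tau_k\|G_k\|\big)<\infty.\tag{3.26}$$

Thus $w_k$, $u_k$ and $y_k$ have a common limit $\bar x$. Hence $e_k\to0$ and $E<\infty$. Applying Theorem 3.1 from $k=1$, with (3.25) as the error condition, proves (3.24).

We next show that $\liminf_k\|G_k\|=0$. If $\sum_k\tau_k=\infty$, this follows from (3.26). Otherwise $\tau_{k+1}<\tau_k$ for infinitely many $k$. For these $k$, (3.4) gives $\mu d_k<\tau_ke_k$, so

$$\|G_k\|\le d_k/\tau_k+e_k\le(1+1/\mu)e_k\to0.$$

The graph of $A$ is closed and $B$ is continuous, so the graph of $T$ is closed. Therefore $0\in T\bar x$. □

Since Theorem 3.1 is uniform in the step-sizes, it also extends the length theorem for convex gradient flows [9, 14].

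**Corollary 3.1.** *Let $T$ be maximal monotone and $\kappa$-angle-bounded on $\mathbb R^n$, with $\Gamma=T^{-1}(0)\ne\emptyset$. Every solution of $\dot x\in-Tx$ on $[0,\infty)$ with $x(0)\in\operatorname{dom}T$ has length at most $C(n,\kappa)\operatorname{dist}(x(0),\Gamma)$.*

*Proof.* Theorem 3.1, with $\beta=\theta_k=\sigma=\epsilon_k=0$, $\delta_k=1$ and $w_0=w_1=x(0)$, gives this bound for $\{(I+\tau T)^{-k}x(0)\}_{k\ge0}$ and every $\tau>0$. By the exponential formula [8], $(I+\tau T)^{-\lfloor t/\tau\rfloor}x(0)\to x(t)$ as $\tau\downarrow0$. The bound therefore passes to every polygon inscribed in the trajectory. □

## 4. Examples

The first example shows that vanishing step-sizes do occur. The other two show that neither finite dimension nor angle-boundedness can be dropped from Theorem 3.2. By the *non-inertial case* we mean $\beta=\theta_k=\lambda_k=0$ and $\delta_k=1$, which satisfies (A3) and (A4). With $A=0$ it reads

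$$y_k=w_k-\tau_kBw_k,\qquad w_{k+1}=w_k-\tau_kBy_k.$$

**Example 4.1.** Let $n=1$, $h=0$ and $g(x)=\frac23|x|^{3/2}$. By Theorem 3.2, $u_k,y_k\to0$. If $u_k\neq0$, then (3.4) gives

$$\tau_{k+1}\le2\mu\max\{|u_k|,|y_k|\}^{1/2}.$$

So $\tau_k\to0$ on every run in which $u_k$ never equals the solution. This is why we do not use the positive lower bound on $\tau_k$ asserted in [15, Lemma 3.1].

In the non-inertial case, every run with $w_1>0$ is of this kind. Indeed, if $w_k>0$, then $y_k\le0$ implies $w_{k+1}\ge w_k$, while $y_k>0$ implies $w_{k+1}>y_k$. If also $\tau_1>\sqrt{w_1}$, then $w_2>w_1$. The objective then increases, and the sequence is not self-contracted.

**Example 4.2.** On $\ell^2$, let $h=0$, $g(x)=\frac12\sum_{j\ge1}4^{-j}x_j^2$ and $w_1=(1/j)_{j\ge1}$. In the non-inertial case with $\tau_1=\tau\le\mu$, the step-size is constant. Each iteration multiplies coordinate $j$ by $m_j=1-\tau4^{-j}+\tau^216^{-j}$. For $4^{j-1}<k\le4^j$,

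$$\|w_{k+1}-w_k\|\ge\frac{m_j^{k-1}(1-m_j)}j\ge\frac{3\tau4^{-j}}{16j}.$$

These indices contribute at least $\tau/(8j)$ to the length, which is therefore infinite.

**Example 4.3.** We construct a monotone Lipschitz map on $\mathbb R^2=\mathbb C$ for which the non-inertial iterates converge but have infinite length. Put $t_j=10^j$, $\varphi(t)=t_+e^{-t/2}$, and

$$\alpha(t)=\sum_{j\ge1}e^{-t_j}\varphi(t+t_j),\qquad\omega(t)=\int_{-\infty}^t\alpha(s)\,ds.$$

Define $Bx=\big(\alpha(\ln|x|)+\mathrm i\,\omega(\ln|x|)\big)x$ and $B0=0$. The functions $\alpha,\omega$ are positive, bounded and Lipschitz, and $\alpha'\ge-\alpha/2$ almost everywhere. In the polar frame, the Jacobian of $B$ is bounded and its symmetric part is

$$\begin{pmatrix}\alpha+\alpha'&\alpha/2\\ \alpha/2&\alpha\end{pmatrix}\succeq0.$$

Thus $B$ is monotone and $L$-Lipschitz for some $L$, and its only zero is $0$.

Let $j\ge2$ and $R_j=e^{-t_{j-1}}$, and consider the annulus $R_j/32\le|x|\le R_j$. There the terms of $\alpha$ and $\omega$ with index below $j$ vanish. For $m\ge j$, the argument $s=\ln|x|+t_m$ is at least $0.8t_j$, so $\varphi(s)\le e^{-s/4}\le R_j^2$ and $1\le\int_0^s\varphi\le4$. Hence $\alpha\le R_j^2\omega$ and $\omega\le8e^{-t_j}$. On this annulus, therefore,

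$$|Bx|\le R_j^2|x|,\qquad\langle Bx,x\rangle\le R_j^2|Bx||x|.\tag{4.1}$$

Take $A=0$, $w_1\ne0$ and $\tau_1=\tau$ with $\tau L\le\min\{\mu,1/4\}$. The step-size is constant, and $|w_k|$ decreases to $0$ by Tseng's convergence theorem for $\tau L<1$ [19]. Also $|y_k-w_k|\le|w_k|/4$ and $|w_{k+1}|\ge|w_k|/2$.

If $R_j/16\le|w_k|\le R_j/2$, both $w_k$ and $y_k$ lie in the annulus, and (4.1) gives

$$|w_k|-|w_{k+1}|\le\frac{\tau\langle By_k,w_k\rangle}{|w_k|}\le(2+\tau)R_j^2\,|w_{k+1}-w_k|.$$

For large $j$, the left sides over these indices add up to at least $3R_j/16$. The corresponding steps thus have total length at least $3/\big(16(2+\tau)R_j\big)$, which tends to infinity with $j$.
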